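\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Adjusted Winner for Any Number of Players:\\ Equilibria under Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adjusted Winner procedure divides goods between two parties without money. Its pure equilibria are well understood when the parties know each other's preferences. We extend the procedure to any number of players with equal entitlements and positive additive valuations over divisible items. We assume only that each player knows her own valuation.

The extension uses no prior, is Pareto optimal and proportional for the declared valuations, and coincides with Adjusted Winner for two players. In \emph{every} equilibrium, under \emph{every} information structure, \emph{every group} of players obtains at least $1/54$ of the expected gain in Nash welfare that it could obtain by trading its equal shares internally with full information. With independent types, all Bayes--Nash equilibria lie in an approximate interim core. In contrast, with correlated values and lexicographic tie-breaking, the usual equitable extension to $n$ players can lose a factor $\Omega(\log n)$ of the gains, and the maximum Nash welfare rule can lose an unbounded factor with three players.
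\end{abstract}

\section{Introduction}

The \emph{Adjusted Winner} procedure of Brams and Taylor \cite{BT} asks two parties to distribute points over a set of items, and returns an allocation that is envy-free, equitable and Pareto optimal for the declared values. Since the parties can misreport, its merit depends on its equilibria. Aziz, Br\^anzei, Filos-Ratsikas and Frederiksen \cite{ABFF} showed that under informed tie-breaking, pure Nash equilibria exist, are Pareto optimal, and retain $3/4$ of the truthful welfare. They left open what happens when the players do not know each other's preferences.

A second question is how to handle more than two parties. The three properties above are then incompatible \cite{BT}, and the usual extension keeps equitability and Pareto optimality \cite{DDM}. We treat the two questions together, and look for an extension whose equilibria remain good under imperfect information.

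A mediator who knows nothing can always split every item equally. The purpose of asking for valuations is to improve on this, so we measure a procedure by its \emph{gains} over the equal split. This is more demanding than approximating welfare. For example, with complete information the Fisher market and Trading Post mechanisms attain half of the optimal Nash welfare in equilibrium \cite{BGM}, and the truthful Partial Allocation mechanism attains a fraction $1/e$ \cite{CGG}. Unless trade can double the Nash welfare, the equal split already meets both bounds.

With complete information and suitable assumptions, manipulation of bargaining rules leads to constrained competitive allocations \cite{Sobel,Kibris}. With private information, gains from trade have mostly been studied with money and a known prior. Efficient bilateral trade is then impossible in general \cite{MS}, symmetric partnerships can be dissolved efficiently \cite{CGK}, and suitable mechanisms obtain a constant fraction of the gains when values are independent \cite{DMSW,BCWWX}. Here there is no money, the mediator has no prior, the values may be correlated, and the guarantee must hold in all equilibria. We know of no earlier guarantee of this kind for an arbitrary number of players.

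\subsection{Contributions}

We start by defining the \emph{Contribution-Adjusted Winner} procedure (CAW). It selects a Pareto optimal allocation in which the gain of each player is proportional to a measure of her contribution to trade. Two players always contribute equally, so for them CAW is Adjusted Winner (Theorem~\ref{thm:basic}). For more players it is proportional, but we do not claim envy-freeness or equitability.

Our main result is that in every equilibrium of CAW, every group obtains at least $1/54$ of the expected Nash welfare gain that it could achieve on its own (Theorem~\ref{thm:main}). This holds for any number of players and items, for correlated values and arbitrary signals, and for coarse correlated equilibria. The players outside the group need not even be rational. We have not tried to optimize the constant.

Next, we give a counterpart of the Pareto optimality theorem of \cite{ABFF}. With independent types, no group has a trading plan that gives every type of every member more than $54$ times her Bayes--Nash equilibrium gain, even if the plan may ignore incentives (Theorem~\ref{thm:core}).

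Finally, we show that the classical candidates have no constant guarantee, even for the group of all players (Theorem~\ref{thm:lower} and Remark~\ref{rem:tp}). Table~\ref{tab:summary} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|l|}
\hline
\emph{Procedure} & \emph{Adjusted Winner if $n=2$} & \emph{Price of Anarchy for gains}\\
\hline\hline
Equitable rule & yes & at least $(\log_2 n)/21$ for $n\ge 11$ $^{(*)}$\\
\hline
Maximum Nash welfare & no & unbounded for each $n\ge3$ $^{(*)}$\\
\hline
Trading Post & no & unbounded for $n=2$\\
\hline
CAW & yes & at most $54$ for all $n\ge2$\\
\hline
\end{tabular}
\caption{Loss of gains in the worst equilibrium. The $(*)$ bounds use correlated values and lexicographic tie-breaking.}
\label{tab:summary}
\end{table}

\section{Background}

There are $n\ge2$ players and $m$ divisible items. We measure quantities so that there are $n$ units of each item. An \emph{allocation} consists of bundles $z_1,\dots,z_n\in\mathbb{R}^m_{\ge0}$ with $\sum_i z_i=n\one$, and the \emph{equal split} gives everyone $\one=(1,\dots,1)$. For vectors, $|q|$ is the sum of the coordinates, and $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

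As in \cite{ABFF}, a \emph{valuation} is a strictly positive vector whose coordinates sum to $1$. We write $a_i$ for the true valuation of player $i$ and $x_i$ for her report. Her \emph{utility} for $z_i$ is $a_i\cdot z_i$, and her \emph{gain} is $a_i\cdot z_i-1$. An allocation is \emph{proportional} if all gains are nonnegative, and \emph{equitable} if they are equal.

A \emph{group} is a set $T$ of $t\ge1$ players. A \emph{reallocation} for $T$ consists of bundles $(z_i)_{i\in T}$ with $\sum_{i\in T}z_i\le t\one$. Let $\Phi(a_T)$ be the maximum of $\prod_{i\in T}a_i\cdot z_i$ over reallocations. The \emph{Nash gain} of a vector of gains, and its optimal value, are
\[
\NG\big((g_i)_{i\in T}\big)=\prod_{i\in T}(1+g_i)^{1/t}-1,
\qquad
\OPT_T(a)=\Phi(a_T)^{1/t}-1 .
\]
The function $\NG$ is nondecreasing and concave, and $\NG(0)=0$. Hence
\begin{equation}\label{eq:concave}
\NG(\lambda g)\ge\lambda\,\NG(g)\qquad\text{for }\lambda\in[0,1].
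\end{equation}
The Nash gain lies between the minimum gain and the average gain. The maximum total gain would be an unattainable benchmark, since proportionality alone can cost a factor $\Omega(\sqrt n)$ in total utility \cite{CKKK}.

\subsection{The Adjusted Winner Procedure}

For two players, Adjusted Winner sorts the items by the ratio of the two reports, and cuts the sorted list at the point where the declared utilities are equal. Up to tie-breaking, it is the only procedure that is Pareto optimal, equitable, and splits at most one item \cite[Theorem~1]{ABFF}. For general $n$, the \emph{equitable rule} selects an allocation that is Pareto optimal and equitable for the reports. Equivalently, it maximizes the smallest declared utility.

\subsection{Competitive Prices}

For a valuation $v$ and a strictly positive vector $q$, let $\rho(v,q)=\max_j v_j/q_j$. This is nonincreasing in $q$, and
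\begin{equation}\label{eq:rho}
v\le\rho(v,q)\,q,\qquad |q|\ge \frac{1}{\rho(v,q)},\qquad
\rho(v,q\wedge q')=\max\{\rho(v,q),\rho(v,q')\}.
\end{equation}
Every reallocation satisfies $\sum_{i\in T}q\cdot z_i\le t|q|$, so the AM--GM inequality gives
\begin{equation}\label{eq:dual}
\Phi(x_T)\le |q|^{t}\prod_{i\in T}\rho(x_i,q).
\end{equation}

We use the following theorem of Eisenberg and Gale \cite{EG}. Every profile $x$ has a unique strictly positive \emph{competitive price vector} $p$, with $|p|=1$, such that the allocations maximizing $\prod_i x_i\cdot z_i$ are exactly those in which each player has $p\cdot z_i=1$ and receives only items maximizing $x_{ij}/p_j$. We call these allocations \emph{competitive}. They give player $i$ the declared utility
\[
r_i=\rho(x_i,p)\ge1 .
\]
The \emph{maximum Nash welfare rule}, also called the Fisher market mechanism, outputs such an allocation. For rational inputs, one can be computed exactly in polynomial time \cite{DPSV}.

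\section{The Contribution-Adjusted Winner Procedure}

In this section all properties refer to the declared valuations. For a profile $x$, put
\[
f_i=\frac{\prod_{k\ne i}r_k}{\Phi(x_{-i})},
\qquad
s=\frac1n\sum_{k=1}^n\Big(1-\frac1{r_k}\Big).
\]
Thus $f_i$ is the factor by which the product of the other players' utilities grows when $i$ joins the market with her share. By \eqref{eq:dual} with $q=p$, we have $f_i\ge1$. Up to the factor $(n/(n-1))^{n-1}$, it is the fraction used in the Partial Allocation mechanism \cite{CGG}. The number $s$ is the fraction of the total budget that the players could save while keeping utility $1$.

\begin{definition}
The \emph{contribution} of player $i$ is
\[
w_i=(r_i-1)+(f_i-1)+2s .
\]
If the reports are not all equal, CAW solves the linear program
\[
\text{maximize } \tau \text{ over allocations } z,\quad\text{subject to } x_i\cdot z_i\ge1+\tau w_i\ \text{ for all } i,
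\]
and outputs an optimal allocation. If the reports are all equal, it outputs an allocation that gives everyone declared utility $1$.
\end{definition}

The three terms are the player's own gain at market prices, the gain she brings to the others, and a dividend common to all. If the reports are all equal, then every $w_i=0$. Otherwise $s>0$, because $r_k=1$ forces $x_k=p$, and so every $w_i>0$.

We first show that the gains brought to others cannot add up to much more than the savings.

\begin{lemma}\label{lem:ext}
For every profile, $f_i\le e$ for all $i$, and $\sum_i(f_i-1)\le2ns$.
\end{lemma}
\begin{proof}
Let $z$ be a competitive allocation and let $\eta_{ki}=1-x_k\cdot z_i/r_k$. Since $p\cdot z_i=1$, we have $\eta_{ki}\in[0,1]$. Also $\eta_{kk}=0$ and $\sum_i\eta_{ki}=n(1-1/r_k)$.

Fix $i$ and give each $k\ne i$ the bundle $((n-1)z_k+z_i)/n$. These bundles sum to $(n-1)\one$, and $k$ values hers at $r_k(1-\eta_{ki}/n)$. Put $B=n/(n-1)$ and $F=B^{n-1}<e$, and let $\eta_i$ be the average of $\eta_{ki}$ over $k\ne i$. Convexity of $-\ln(1-\eta/n)$ gives $(1-\eta/n)^{-1}\le B^{\eta}$ on $[0,1]$. Therefore
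\[
f_i\le\prod_{k\ne i}(1-\eta_{ki}/n)^{-1}\le F^{\eta_i}\le1+(F-1)\eta_i\le e .
\]
Since $\sum_i\eta_i=Bns$, we get $\sum_i(f_i-1)\le B(F-1)ns$. Finally, $B(F-1)\le2$. This is a direct computation for $n\le7$, and follows from $\frac87(e-1)<2$ for $n\ge8$.
\end{proof}

\begin{lemma}\label{lem:feasible}
CAW gives every player $i$ a declared gain of at least $w_i/9$.
\end{lemma}
\begin{proof}
All players value the bundle $\one$ equally, so it can play the role of money. Let $z$ be competitive and set
\[
z_i'=\tfrac59 z_i+\mu_i\one,\qquad \mu_i=\tfrac19\Big(\frac4{r_i}+(f_i-1)+2s\Big).
\]
By Lemma~\ref{lem:ext}, $\sum_i\mu_i\le\frac19\big(4n(1-s)+2ns+2ns\big)=\frac49n$, so $\sum_i z_i'\le n\one$. Using $r_i+1/r_i\ge2$,
\[
x_i\cdot z_i'=\tfrac19\Big(5r_i+\frac4{r_i}+f_i-1+2s\Big)\ge\tfrac19\big(8+r_i+f_i-1+2s\big)=1+\frac{w_i}9 .
\]
Distributing any leftover shows that $\tau=1/9$ is feasible.
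\end{proof}

\begin{theorem}\label{thm:basic}
CAW is proportional and Pareto optimal for the declared valuations, and runs in polynomial time on rational inputs. Its output can be chosen to split at most $n-1$ items. With this choice, it is Adjusted Winner when $n=2$.
\end{theorem}
\begin{proof}
If the reports are all equal, every allocation is Pareto optimal, and we can cut the list of items into $n$ pieces of equal value. Assume they are not all equal.

Proportionality follows from Lemma~\ref{lem:feasible}. Suppose some allocation satisfies all constraints at the optimal $\tau$, one of them strictly. Sharing a small part of that player's bundle among the others makes all constraints strict, since valuations are positive. This contradicts optimality. So the output is Pareto optimal, and its gains are exactly $\tau w_i$.

The procedure solves $n+1$ markets and one linear program with $m+n$ constraints besides nonnegativity. A basic optimal solution has at most $m+n$ positive variables, one of which is $\tau$. It therefore splits at most $n-1$ items.

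If $n=2$, then $\Phi(x_{-i})=1$, so $f_1=r_2$ and $f_2=r_1$. Hence $w_1=w_2$, the output is equitable, and the characterization from \cite{ABFF} applies.
\end{proof}

\section{Equilibrium Existence}

We now let the players be strategic. An \emph{information structure} is a joint distribution of \emph{types} $\sigma_1,\dots,\sigma_n$. Player $i$ observes $\sigma_i$, which determines $a_i$ and may carry any further information about the others. In a \emph{Bayes--Nash equilibrium}, each type chooses a possibly random report that maximizes her conditional expected utility.

Let $h_i(a_i,x_{-i})$ be the gain of player $i$ when she reports truthfully and the others report $x_{-i}$. Under CAW it is nonnegative and does not depend on tie-breaking. Given a joint distribution of valuations and reports, let $G_i$ be her expected true gain. Our main theorem uses only the condition that she would not prefer to be honest all the time:
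\begin{equation}\label{eq:H}
G_i\ge\E\big[h_i(a_i,x_{-i})\big].\tag{H}
\end{equation}
It holds in every Bayes--Nash, correlated and coarse correlated equilibrium, under every information structure and every tie-breaking rule.

The following existence statements use standard arguments. In the \emph{discrete} variant, true values and reports are multiples of $1/P_0$ for a fixed number of points $P_0$.

\begin{theorem}\label{thm:exist}
(i) With finitely many types and a fixed tie-breaking rule, the discrete variant of CAW has a Bayes--Nash equilibrium.

(ii) With complete information and ties broken to maximize the product of the true utilities, the continuous variant has a pure Nash equilibrium that is Pareto optimal and envy-free for the true valuations.
\end{theorem}
\begin{proof}
Part (i) is Nash's theorem for a finite game. For (ii), let everyone report the competitive price vector $p$ of the true profile. The tie-breaking rule selects a competitive allocation for $a$, which is Pareto optimal and envy-free and gives player $i$ utility $\rho(a_i,p)$. If she deviates, proportionality gives every other player a bundle of price at least $1$. Her own bundle then costs at most $1$, and is worth at most $\rho(a_i,p)$ to her.
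\end{proof}

\section{Efficiency and Fairness of Equilibria}

The \emph{Price of Anarchy for gains} is the supremum of $\E[\OPT_{\{1,\dots,n\}}(a)]/\NG(G_1,\dots,G_n)$ over information structures with positive optimum and over their equilibria. To bound it, we prove an inequality about honest deviations that holds for all valuations and all reports. Passing from such an inequality to correlated values is the method of smoothness with private deviations; see \cite{RST}.

\subsection{Honest Deviations}

We start with a rough bound on price changes. Its first assertion, for one deviating player, is Lemma~3.4 of \cite{BGM}, and we use the same argument.

\begin{lemma}\label{lem:rough}
Let two profiles differ in the reports of at most $\ell$ players. Let $p,p'$ be their competitive prices and $r,r'$ their competitive utilities. Then $|(p'-p)^+|\le\ell/n$, and $r_k\le(1+\ell)r_k'$ for every player $k$ whose report is unchanged.
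\end{lemma}
\begin{proof}
Fix competitive allocations for both profiles and let $J=\{j:p_j'>p_j\}$. Suppose an unchanged player $k$ buys some $j\in J$ at prices $p'$. For every $l\notin J$,
\[
x_{kj}/p_j>x_{kj}/p_j'\ge x_{kl}/p_l'\ge x_{kl}/p_l .
\]
So at prices $p$ she spends her whole budget on $J$. Thus no unchanged player spends more on $J$ at $p'$ than at $p$. The total spending on $J$ grows by $n|(p'-p)^+|$, which is therefore at most $\ell$.

The bundle of $k$ at prices $p$ has at most $n$ units of each item, so it costs at most $1+\ell$ at prices $p'$. Its value $r_k$ is then at most $(1+\ell)r_k'$.
\end{proof}

Fix true valuations $a$ and arbitrary reports $x$. For each $i$, consider the profile $(a_i,x_{-i})$ in which $i$ alone switches to the truth. Let $p^i$, $r^i_k$ and $s^i$ be its prices, competitive utilities and savings, and let $f^i$ be the value of $f_i$ at this profile.

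Each deviating player faces different prices. The next lemma, which is the main step, shows that a single vector dominates all these prices, and that its excess mass is covered by the contributions of the deviating players.

\begin{lemma}\label{lem:envelope}
Let $n\ge3$, let $T$ be a group of size $t$, and let $P=\bigvee_{i\in T}p^i$. Then $|P|\le2$ and
\[
|P|-1\le\frac1t\sum_{i\in T}\Big(\ln f^i+\min\{2,6s^i\}\Big).
\]
\end{lemma}
\begin{proof}
Comparing each $p^i$ with the prices of $x$, Lemma~\ref{lem:rough} gives $|P|\le1+t/n\le2$. The second claim is trivial for $t=1$. For $t\ge2$, order $T$ arbitrarily and rename the players so that $T=\{1,\dots,t\}$. Put $P^i=p^1\vee\dots\vee p^i$. For $2\le i\le t$ and every player $k\in\{1,\dots,n\}$, define
\[
\Delta_i=|P^i|-|P^{i-1}|=1-|p^i\wedge P^{i-1}|,
\qquad
R_k^i=\min\{r_k^l:\ l\le i,\ l\ne k\}.
\]
Then $|P|-1=\sum_{i=2}^t\Delta_i$. For $l\ne k$ we have $r_k^l=\rho(x_k,p^l)$, and so $\rho(x_k,P^i)\le R_k^i$. Write $y_k^i=1-1/r_k^i$.

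\medskip\noindent\textbf{\emph{Step 1: the first two players.}}
Every $k\ge3$ reports $x_k$ in both of the first two deviations. By \eqref{eq:rho}, $|p^1\wedge p^2|\ge1/\max\{r_k^1,r_k^2\}$, that is, $\Delta_2\le\max\{y_k^1,y_k^2\}$. Summing over the $n-2$ such players and using $n-1\le2(n-2)$, we obtain
\begin{equation}\label{eq:step1}
(n-1)\Delta_2\le2\sum_{k=3}^n\max\{y_k^1,y_k^2\}.
\end{equation}

\medskip\noindent\textbf{\emph{Step 2: the remaining players.}}
Let $3\le i\le t$ and $q=p^i\wedge P^{i-1}$. For $k\ne i$ we have $R_k^i=\min\{r_k^i,R_k^{i-1}\}$, and hence
\[
\rho(x_k,q)\le\max\{r_k^i,R_k^{i-1}\}=r_k^i\cdot\frac{R_k^{i-1}}{R_k^i}.
\]
Also $R_i^i=R_i^{i-1}$. Applying \eqref{eq:dual} to all players except $i$ gives
\[
\Phi(x_{-i})\le(1-\Delta_i)^{n-1}\prod_{k\ne i}r_k^i\ \prod_{k=1}^n\frac{R_k^{i-1}}{R_k^i}.
\]
By the definition of $f^i$ and the bound $1-\Delta_i\le e^{-\Delta_i}$, this implies
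\[
(n-1)\Delta_i\le\ln f^i+\sum_{k=1}^n\ln\frac{R_k^{i-1}}{R_k^i}.
\]
Write $S_k$ for the initial value of $R_k^i$, at $i=2$. The sum over $i$ telescopes:
\begin{equation}\label{eq:step2}
(n-1)\sum_{i=3}^t\Delta_i\le\sum_{i=3}^t\ln f^i+\sum_{k=1}^n\ln\frac{S_k}{R_k^t}.
\end{equation}

\medskip\noindent\textbf{\emph{Step 3: charging to the dividend.}}
The numbers $S_k$ and $R_k^t$ are competitive utilities of $k$ in two profiles that differ in at most two reports, neither of them hers. By Lemma~\ref{lem:rough}, $S_k\le3R_k^t$. Moreover $R_k^t\ge1$, and $\ln u\le2(1-1/u)$ for $u\in[1,3]$. Therefore
\[
\ln(S_k/R_k^t)\le\ln\min\{S_k,3\}\le2(1-1/S_k).
\]
Here $1-1/S_k$ equals $\min\{y_k^1,y_k^2\}$ for $k\ge3$, equals $y_1^2$ for $k=1$, and equals $y_2^1$ for $k=2$. Adding \eqref{eq:step1} and \eqref{eq:step2}, each maximum combines with the corresponding minimum, and
\[
(n-1)(|P|-1)\le\sum_{i=3}^t\ln f^i+2\sum_{k\ne1}y_k^1+2\sum_{k\ne2}y_k^2
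\le\sum_{i=3}^t\ln f^i+2n(s^1+s^2).
\]
Since $2n\le3(n-1)$ and $|P|-1\le1$, it follows that
\[
|P|-1\le\frac1{n-1}\sum_{i=3}^t\ln f^i+\min\{1,3s^1\}+\min\{1,3s^2\}.
\]
The left side does not depend on the order of $T$. Averaging over all orders, and using $t-2\le n-1$ and $f^i\ge1$, proves the lemma.
\end{proof}

\begin{theorem}\label{thm:key}
Let $n\ge3$. Fix any valuations $a$, any reports $x$, and any group $T$ of size $t$. If a reallocation for $T$ has true gains $(g_i^*)_{i\in T}$, then under CAW
\begin{equation}\label{eq:key}
\sum_{i\in T}\frac{1+g_i^*/6}{1+9\,h_i(a_i,x_{-i})}\le t .
\end{equation}
\end{theorem}
\begin{proof}
We first check that for $f\in[1,e]$ and $s\ge0$,
\begin{equation}\label{eq:calc}
\ln f+\min\{2,6s\}\le5\Big(1-\frac1{f+2s}\Big).
\end{equation}
It suffices to consider $s\le1/3$. At $f=1$ the claim reads $6s\le10s/(1+2s)$, which is true. The right side minus the left side has derivative $5/(f+2s)^2-1/f$ in $f$. This is positive, because $(f+2/3)^2<5f$ on $[1,e]$.

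Let $V_i=r_i^i+(f^i-1)+2s^i$, which is one plus the contribution of $i$ at $(a_i,x_{-i})$. Then $V_i\ge f^i+2s^i$, so Lemmas~\ref{lem:ext} and~\ref{lem:envelope} and inequality \eqref{eq:calc} give
\[
t|P|\le t+5\sum_{i\in T}(1-1/V_i).
\]
Also $V_i\ge r_i^i=\rho(a_i,p^i)$, so $a_i/V_i\le p^i\le P$ coordinatewise. If $(z_i)_{i\in T}$ is the reallocation, then
\[
\sum_{i\in T}\frac{1+g_i^*}{V_i}\le\sum_{i\in T}P\cdot z_i\le t|P|\le6t-\sum_{i\in T}\frac5{V_i}.
\]
Hence $\sum_{i\in T}(1+g_i^*/6)/V_i\le t$. Finally, $V_i\le1+9h_i(a_i,x_{-i})$ by Lemma~\ref{lem:feasible}.
\end{proof}

Inequality \eqref{eq:key} is false for two players: if each reports the other's valuation, neither gains anything over the equal split by switching to the truth. For this case we also use the losses at the actual reports. Let $d$ denote the $\ell_1$ distance.

\begin{lemma}\label{lem:two}
If $n=2$ and both players satisfy \eqref{eq:H}, then $\E[d(a_1,a_2)]\le10(G_1+G_2)$. Moreover, $d(a_1,a_2)$ is the largest total gain of any allocation.
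\end{lemma}
\begin{proof}
For valuations $v,v'$ the total gain is $(v-v')\cdot(z_1-\one)$, where $z_1-\one\in[-1,1]^m$. Its maximum is $d(v,v')$. Let $u\ge u'$ be the utilities at a maximizer. Mix this allocation, with weight $\lambda=2/(2+u-u')\ge1/2$, with the one that gives everything to the poorer player. Both then gain $\lambda d(v,v')/2$. So on reports $v,v'$, the common declared gain under CAW is at least $d(v,v')/4$.

It follows that $D=d(a_1,x_2)+d(x_1,a_2)$ is at most $4(h_1+h_2)$. Let $z$ be the outcome at $x$, with common declared gain $\gamma\ge d(x_1,x_2)/4$ and total true gain $g$. The true gain of player $1$ is
\[
a_1\cdot(z_1-\one)\le x_2\cdot(z_1-\one)+d(a_1,x_2)=d(a_1,x_2)-\gamma ,
\]
and similarly for player $2$. Thus $g\le D-d(x_1,x_2)/2$, and
\[
d(a_1,a_2)\le D+d(x_1,x_2)\le3D-2g\le12(h_1+h_2)-2g .
\]
Take expectations and apply \eqref{eq:H}.
\end{proof}

\subsection{Guarantees for Every Group}

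\begin{theorem}\label{thm:main}
Consider CAW with $n\ge2$ players, any tie-breaking rule, and any joint distribution of valuations and reports. If the members of a group $T$ satisfy \eqref{eq:H}, then $G_i\ge0$ for all $i\in T$, and
\[
\NG\big((G_i)_{i\in T}\big)\ge\frac1{54}\,\E\big[\OPT_T(a)\big].
\]
In particular, the Price of Anarchy for gains is at most $54$.
\end{theorem}
\begin{proof}
We have $G_i\ge\E[h_i]\ge0$, which also settles groups of size one.

Let $n\ge3$. Fix $a$ and $x$, write $h=(h_i)_{i\in T}$, and let $g^*$ be the gains of a reallocation attaining $\Phi(a_T)$. By \eqref{eq:key} and AM--GM, $\NG(9h)\ge\NG(g^*/6)$. Using \eqref{eq:concave} twice,
\[
\NG(h)\ge\tfrac19\NG(9h)\ge\tfrac19\NG(g^*/6)\ge\tfrac1{54}\OPT_T(a).
\]
By \eqref{eq:H} and Jensen's inequality, $\NG((G_i)_{i\in T})\ge\NG(\E[h])\ge\E[\NG(h)]$, and the claim follows.

Let $n=t=2$. Then $G_1+G_2\le2$ and $\OPT_T(a)\le d(a_1,a_2)/2$. By Lemma~\ref{lem:two},
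\[
\NG(G_1,G_2)\ge\sqrt{1+G_1+G_2}-1\ge\frac{G_1+G_2}3\ge\frac{\E[\OPT_T(a)]}{15}.\qedhere
\]
\end{proof}

With independent types we can compare gains type by type. A \emph{plan} for $T$ assigns a reallocation for $T$ to every type profile. It may use everyone's private information and need not be incentive compatible. It may also compensate a loss in one state by a gain in another.

\begin{theorem}\label{thm:core}
Suppose the types are independent and finitely supported. In a Bayes--Nash equilibrium of CAW, let $G_i(\sigma_i)$ be the expected gain of type $\sigma_i$. For every group and every plan for it, some type $\sigma_i$ of some member has expected gain at most $54\,G_i(\sigma_i)$ under the plan. With complete information, the same holds for every coarse correlated equilibrium.
\end{theorem}
\begin{proof}
Let $g_i^*(\sigma)$ be the gains under the plan, and let $G_i^*(\sigma_i)=\E[g_i^*(\sigma)\mid\sigma_i]$.

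Let $n\ge3$. By independence, conditioning on $\sigma_i$ does not change the distribution of $x_{-i}$. Hence $G_i(\sigma_i)\ge\E_x[h_i(a_i,x_{-i})]$, where $a_i$ is fixed by $\sigma_i$ and $x$ has its unconditional equilibrium distribution. Fix $\sigma$ and average \eqref{eq:key} over this distribution of $x$. The numerators are positive and fixed, so Jensen's inequality gives
\[
\sum_{i\in T}\frac{1+g_i^*(\sigma)/6}{1+9G_i(\sigma_i)}\le t\qquad\text{for every }\sigma .
\]
Now take the expectation over $\sigma$, conditioning the $i$-th term on $\sigma_i$:
\[
\sum_{i\in T}\E\bigg[\frac{1+G_i^*(\sigma_i)/6}{1+9G_i(\sigma_i)}\bigg]\le t .
\]
For some member and some type the fraction is at most $1$, which means $G_i^*(\sigma_i)\le54G_i(\sigma_i)$.

For $n=2$, groups of size one are trivial. For the group of both players, Lemma~\ref{lem:two} gives $\E[g_1^*+g_2^*]\le10(G_1+G_2)$, which implies the claim. With complete information each player has one type, and both arguments use only \eqref{eq:H}.
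\end{proof}

\begin{remark}
For $n\ge3$, a constant share of the gains is compatible with nearly the factor $2$ of \cite{BGM}. Use the same reports to divide a fraction $\epsilon$ of every item by CAW and the rest by maximum Nash welfare. An honest player gets at least $1+\epsilon h_i$, so every equilibrium retains $\epsilon/54$ of the optimal Nash gain. She also gets at least $(1-\epsilon)r_i^i$. Since $|P|\le2$, every allocation has $\sum_i a_i\cdot z_i/r_i^i\le2n$. By AM--GM and Jensen's inequality, every equilibrium therefore also retains $(1-\epsilon)/2$ of the expected optimal Nash welfare.
\end{remark}

\subsection{The Classical Procedures}

We now show that Theorem~\ref{thm:main} fails for the standard rules. On an item of small value they behave much like first-price auctions, and we adapt the equal-revenue examples known for such auctions with correlated values (see \cite{RST}). By \emph{lexicographic} tie-breaking we mean that player $1$ receives as much of item $1$ as the rule permits.

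\begin{theorem}\label{thm:lower}
Consider Bayes--Nash equilibria with two items, continuous reports, correlated values and lexicographic tie-breaking. The Price of Anarchy for gains is
\begin{enumerate}
\item[(i)] unbounded for the maximum Nash welfare rule, for every $n\ge3$;
\item[(ii)] at least $(\log_2n)/21$ for the equitable rule, for every $n\ge11$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify the valuation $(v,1-v)$ with $v$. In a \emph{sale at price} $\pi\le1/n$, every player except one \emph{buyer} receives $1/(1-\pi)$ units of item $2$, and the buyer receives everything else. A player of value $v$ gains $(n-1)(v-\pi)/(1-\pi)$ as the buyer, and $(\pi-v)/(1-\pi)$ otherwise.

Player $1$ has value $\alpha=1/n$ and receives no further information. The others share a random value $b<\alpha$. We consider the strategies in which they report $b$ and player $1$ reports the smallest possible value of $b$. Write $\phi(\pi)=(\alpha-\pi)/(1-\pi)$, and let $\delta>0$ be small enough that all values below are positive. A sale to player $1$ at price $((n-1)\alpha+b)/n$ gives everyone the same gain, and shows that
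\begin{equation}\label{eq:bench}
\OPT_{\{1,\dots,n\}}(a)\ge\tfrac23(\alpha-b).
\end{equation}

\medskip\noindent\textbf{\emph{Part (i).}}
Let $\lambda=2+1/(n-1)$. Let $Y$ take the values $\lambda^\ell$ for $0\le\ell\le K$, with $\Pr[Y\ge\lambda^\ell]=2^{-\ell}$, and define $b$ by $\phi(b)=\delta Y$.

At our profile and after any unilateral deviation, the competitive price of item $1$ is the smaller of $1/n$ and the highest report, and the item goes to the highest reporters. A player $k\ne1$ gains $0$ with any report at most $b$, since someone else still reports $b$. With a higher report she buys above her value. So she has no profitable deviation.

If player $1$ reports $\beta$, with $\phi(\min\{\beta,\alpha\})=\delta u$, her expected gain is $\delta\,\Pi(u)$, where
\[
\Pi(u)=(n-1)\,u\Pr[Y\ge u]-\E\big[Y\,1_{Y<u}\big].
\]
We have $\Pi(1)=n-1$, and for $\ell<K$,
\[
\Pi(\lambda^{\ell+1})-\Pi(\lambda^\ell)=(\lambda/2)^\ell\big((n-1)(\lambda/2-1)-\tfrac12\big)=0 .
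\]
The function $\Pi$ increases on $[0,1]$ and on each interval $(\lambda^\ell,\lambda^{\ell+1}]$ with $\ell<K$, and it is negative beyond $\lambda^K$. So her prescribed report, $u=\lambda^K$, is optimal.

The average gain in this equilibrium is less than $\delta$. By \eqref{eq:bench}, the expected optimum is at least $\frac49\delta\,\E[Y]\ge\frac49\delta(\lambda/2)^K$. The ratio is unbounded as $K$ grows.

\medskip\noindent\textbf{\emph{Part (ii).}}
Let $Q=2^K$ be the largest power of two with $Q\le(n-1)/2$. Let $Y=2^\ell$ with probability $2^{-\ell}$ for $1\le\ell\le K$, and $Y=8Q$ with probability $1/Q$. Then $\E[Y]=K+8\le n$. Set $b=\alpha-\delta Y$.

Suppose player $1$ reports $\beta\le\alpha$ and the others report $b$, and put $\pi=((n-1)\beta+b)/n$. If $\beta\ge b$, the rule sells to player $1$ at price $\pi$. If $\beta<b$, she receives $1/(1-\pi)$ units of item $2$, and the others share the rest, each gaining $(b-\beta)/(n(1-\pi))$. Indeed, these allocations are equitable and are supported by the highest report as a price vector. This also determines the bundle of player $1$ when $\beta\ne b$.

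\emph{Overbidding.} Suppose a player is honest, and that some outcome permitted by the rule gives her at least as much of item $1$ as of item $2$. Raising her report does not lower her declared value for that bundle, so it does not lower the common utility level. All other players then get at least their previous declared utility, and by Pareto optimality her true utility cannot increase. This applies to player $1$ at $\beta=\alpha$, so we may assume $\beta\le\alpha$. It also applies to every other player when $\beta<b$, by sharing the rest equally.

\emph{Players $k\ne1$.} If $b=\beta$, everyone else reports her true value and obtains declared utility at least $1$, so she cannot gain. If $b>\beta$, it remains to consider reports $v<b$. Then she and player $1$ receive only item $2$, and the common level $U$ satisfies
\[
U\Big(n-2+\frac{1-b}{1-\beta}+\frac{1-b}{1-v}\Big)=n .
\]
This allocation is feasible, as the two need at most $2/(1-b)^2<n$ units, and it is supported by the prices $(b,1-b)$. Her true utility $U(1-b)/(1-v)$ increases with $v$ and tends to her honest utility as $v\to b$. So honesty is optimal for her.

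\emph{Player $1$.} Write $\beta=\alpha-\delta u$, $y=((n-1)u+Y)/n$, and $\psi(y)=\phi(\alpha-\delta y)/\delta$. Since $n\ge11$, on the relevant range we have $y\le\psi(y)\le1.1y$ and $0.9\le\psi'\le1.1$. Her expected gain is $\delta\,\Pi(u)$, where now
\[
\Pi(u)=\E\big[(n-1)\psi(y)1_{Y\ge u}-\psi(y)1_{Y<u}\big].
\]
Her prescribed report gives $\Pi(8Q)\ge8(n-1)-8.8Q\ge3.6(n-1)$. No other report is better:
\begin{itemize}
\item For $0\le u\le Q$, we have $u\Pr[Y\ge u]\le2$, so $\Pi(u)\le1.1(n-1)(2+\E[Y]/n)\le3.3(n-1)$.
\item On $(Q,8Q]$, the derivative of $\Pi$ is at least $\frac{n-1}n\big(0.9(n-1)/Q-1.1\big)>0$.
\item For $u>8Q$, we have $\Pi(u)<0$.
\end{itemize}

In this equilibrium player $1$ gains at most $8.8(n-1)\delta$ in expectation, and each other player gains at most $8.8Q\delta/n\le4.4\delta$. The average gain is less than $14\delta$. By \eqref{eq:bench}, the expected optimum is at least $\frac23(K+8)\delta\ge\frac23\delta\log_2n$.
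\end{proof}

\begin{remark}\label{rem:tp}
Trading Post, called Proportional Allocation in \cite{BT}, divides each item in proportion to the reports. Take $a_1=(\frac12+\epsilon,\frac12-\epsilon)$ and $a_2=(\frac12-\epsilon,\frac12+\epsilon)$. Honest reporting is a Nash equilibrium, since each utility is concave in the player's own report and her marginal returns on the two items are equal. Each player gains $4\epsilon^2$, while giving each her preferred item yields $2\epsilon$. The ratio is unbounded as $\epsilon\to0$.
\end{remark}

\section{Future Work}

For two players, equal gains and gains proportional to contributions are the same requirement. With more players they differ, and our results show that the second preserves a constant share of the gains in all equilibria, while the first need not. The best constant achievable by any procedure is open, and we expect it to be much better than $1/54$. We also do not know whether an envy-free and Pareto optimal procedure can have the same kind of guarantee, or whether the continuous variant of CAW always has a Bayes--Nash equilibrium. Unequal entitlements and non-additive valuations are not covered by our proofs.

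\end{document}
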